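# MINIMUM SHIELDS FROM RANDOM CONDITIONING: OPTIMAL PARTITIONING WITHOUT LEARNING THE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Shield-Induced Partition (SIP) makes two blocks of variables independent by conditioning on one part of a shield and marginalizing the other. We ask how many conditional-independence tests are needed to find the SIP with the smallest shield. We show that a shield of size $k$ is an ordinary vertex cut in a $2^{-k}$ fraction of a family of undirected graphs, each computable with one test per pair. For $n$ variables, one parallel round of $O(2^kn^2)$ pairwise tests therefore finds an optimal shield, and this bound is tight for one round. With adaptive tests between sets, $O(2^k(k+1)n\log n)$ tests suffice and $\Omega(2^kn)$ are necessary. The upper bounds assume no sparsity, allow latent variables, and hold for nonsingular Gaussian distributions without faithfulness. The problem is NP-hard even when the network is given, and exponential dependence on $k$ remains necessary under the Exponential Time Hypothesis.

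## 1 INTRODUCTION

Recovering a Bayesian network from conditional independence (CI) tests is expensive when the network has dense regions. The best general guarantees are exponential in the in-degree (Mokhtarian et al., 2021) or in the largest undirected clique of the essential graph, and the latter dependence is unavoidable (Franquesa Monés et al., 2026). Divide-and-conquer methods first cut the variables into smaller domains. This helps only if a good cut is cheaper to find than the network.

Earlier work finds cuts in several ways. Xie & Geng (2008) and Li et al. (2026) take vertex cuts of an undirected independence graph, which requires conditioning on the whole cut. SADA (Cai et al., 2013) grows a cut greedily from an independent pair. Narasimhan & Bilmes (2004) try every conditioning set of size at most $k$, at cost $n^{k+O(1)}$. In a known graph, minimum d-separators of two given sets can be found in polynomial time (Acid & de Campos, 1996), but that objective does not charge for variables left outside the independence statement.

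Anonymous (2027) introduces SIPs, whose shield has a conditioned part and a residual part. That paper discovers SIPs by seed-and-expand. To minimize the shield, it gives an exhaustive search of cost $O(n^24^n)$. Enumerating only shields of size at most $k$ still leaves at least $\binom nk$ candidates, and seed-and-expand can miss the optimum by a factor $\Omega(n)$ for every seed (Appendix A). This raises our question: *can the smallest shield be found without searching over shields or learning the network?*

It can. It suffices to guess which variables to condition on, and a random guess has to be correct only on the shield. This replaces $n^{k+O(1)}$ by $2^kn^{O(1)}$, which is polynomial for shields of logarithmic size. To our knowledge, this is the first fixed-parameter algorithm for the problem. We prove matching or nearly matching lower bounds, extend the method to balanced blocks and smaller conditioning sets, and bound the cost of the resulting recursive learner.

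## 2 BACKGROUND

Let $P$ be a distribution on a set $V$ of $n$ variables. Its CI statements satisfy symmetry, decomposition, weak union and contraction. We call $P$ a *compositional graphoid* if they also satisfy intersection and composition. For disjoint sets, the last three rules are:

- *Contraction:* $A\perp B\mid W$ and $A\perp D\mid W\cup B$ imply $A\perp B\cup D\mid W$.
- *Intersection:* $A\perp B\mid W\cup D$ and $A\perp D\mid W\cup B$ imply $A\perp B\cup D\mid W$.
- *Composition:* $A\perp B\mid W$ and $A\perp D\mid W$ imply $A\perp B\cup D\mid W$.

A DAG is a *P-map* for $P$ if its d-separations are exactly the CI statements of $P$. Distributions with a P-map, their marginals, and nonsingular Gaussians are compositional graphoids (see Sadeghi & Lauritzen, 2014).

Each node counts as its own ancestor and descendant. Its *family* consists of itself and its parents. Let $M(U)$ be the undirected graph on the ancestors of $U$ obtained by making each of their families a clique. The *moralization criterion* says that $W$ d-separates $A$ and $B$ if and only if it separates them in $M(A\cup B\cup W)$ (Lauritzen et al., 1990).

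A *set test* reveals exactly whether $A\perp B\mid W$, for disjoint sets with $A,B$ nonempty. Its *order* is $|W|$, and it is *pairwise* if $|A|=|B|=1$.

**Definition 2.1 (Split and SIP).** A *split* of $U\subseteq V$ is a partition $(A_1,A_2,C_0,C_1)$ of $U$ with nonempty *blocks* $A_1,A_2$ such that $A_1\perp A_2\mid C_0$. Its *shield* is $C=C_0\cup C_1$. Following Anonymous (2027), it is a *SIP* if also $A_1\not\perp A_2\mid C_0\cup\{c\}$ for every $c\in C_1$. Let $\sigma$ be the smallest shield size of a SIP of $V$, with $\sigma=\infty$ if none exists.

**Lemma 2.1.**

(a) A split with shield size $k$ can be turned into a SIP with the same blocks and shield using at most $k^2$ set tests.

(b) If $P$ has a P-map, then in a SIP of $U$, no node of $C_1$ is an ancestor of a node of $U\setminus C_1$.

*Proof.* (a) While some $c\in C_1$ satisfies $A_1\perp A_2\mid C_0\cup\{c\}$, move it to $C_0$. This takes at most $k+(k-1)+\dots+1$ tests.

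(b) Adding such an ancestor $c$ to $U\setminus C_1$ leaves $M(U\setminus C_1)$ unchanged. Then $C_0\cup\{c\}$ would also d-separate the blocks. □

By (a), $\sigma$ is also the smallest shield size of a split.

## 3 OPTIMAL NODE PARTITIONING

Consider two complete DAGs with no edges between them. Add a node $s$ that is a parent of every other node and a node $t$ that is a child of every other node. There is a SIP with $C_0=\{s\}$ and $C_1=\{t\}$. Marginal tests cannot see it, because $s$ makes all pairs dependent. Tests given all remaining variables cannot see it either, because of $t$. But any conditioning set that contains $s$ and omits $t$ separates the blocks, and a quarter of all sets do this. We now show that this behavior is general.

### 3.1 SHIELDS AS VERTEX CUTS

**Definition 3.1 (Swept graph).** For $Z\subseteq V$, let $H_Z$ be the undirected graph on $V$ in which $x$ and $y$ are adjacent when $x\not\perp y\mid Z\setminus\{x,y\}$.

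Thus $H_\emptyset$ is the marginal dependence graph, and $H_V$ is the undirected independence graph used in earlier decompositions. The name refers to the sweep operator on covariance matrices. Write $\kappa(H)$ for the fewest vertices whose deletion leaves at least two components, with $\kappa(H)=\infty$ for complete $H$.

**Theorem 3.1 (Shields are vertex cuts).** *Let $P$ be a compositional graphoid. For every $Z\subseteq V$ and all disjoint $A,B\subseteq V$,*
$$A\perp B\mid Z\setminus(A\cup B)\quad\Longleftrightarrow\quad H_Z\text{ has no edge between }A\text{ and }B.\tag{1}$$
*Consequently,*
$$\sigma=\min_{Z\subseteq V}\kappa(H_Z).\tag{2}$$
*If $\sigma$ is finite, a uniformly random $Z$ attains the minimum with probability at least $2^{-\sigma}$.*

Equivalence (1) is in essence the pairwise-to-global Markov property of a two-block regression graph (Sadeghi & Lauritzen, 2014; Sadeghi & Wermuth, 2016). We include a direct proof. Our contribution is (2) and its consequences. Choosing $Z$ at random follows the random separation method of Cai, Chan & Chan (2006).

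*Proof.* Write $I(A,B)$ for the left side of (1), taken as true if either set is empty. Decomposition and weak union show that $I(A,B)$ implies $I(\{a\},\{b\})$ for all $a\in A$ and $b\in B$.

Conversely, let $A,B,D$ be disjoint. Then $I(A,B)$ and $I(A,D)$ imply $I(A,B\cup D)$ in each of three cases:

- if $B,D\subseteq Z$, by intersection;
- if $B$ and $D$ both avoid $Z$, by composition;
- if $B\subseteq Z$ and $D$ avoids $Z$, by contraction.

Suppose $I(A,\{b\})$ holds for every $b\in B$. The first case gives $I(A,B\cap Z)$, the second gives $I(A,B\setminus Z)$, and the third gives $I(A,B)$. Applying this once in each argument, using symmetry, proves (1).

Now take a split with shield $C$, and any $Z$ with $Z\cap C=C_0$. Then $Z\setminus(A_1\cup A_2)=C_0$, so by (1), $C$ separates the blocks in $H_Z$. A random $Z$ satisfies $Z\cap C=C_0$ with probability $2^{-|C|}$.

In the other direction, let $C$ be a vertex cut of any $H_Z$. Group the components of $H_Z-C$ into two nonempty blocks. By (1), $(A_1,A_2,C\cap Z,C\setminus Z)$ is a split. □

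### 3.2 MINIMUM-SHIELD DISCOVERY

**Algorithm 1: Minimum-Shield Discovery**

**Require:** node set $V$, size bound $k$, failure probability $\delta$
**Ensure:** a SIP with shield size at most $k$, or "none"

1. Draw $r=\lceil 2^k\ln(1/\delta)\rceil$ independent uniform subsets $Z\subseteq V$.
2. In parallel, construct each $H_Z$ and compute a minimum vertex cut.
3. If no cut has size at most $k$, return "none".
4. Take the smallest cut $C$, found in $H_Z$. Group the components of $H_Z-C$ into nonempty blocks $A_1,A_2$.
5. Apply Lemma 2.1(a) to $(A_1,A_2,C\cap Z,C\setminus Z)$ and return the result.

**Theorem 3.2 (Discovery).** *Let $P$ be a compositional graphoid. Every partition returned by Algorithm 1 is a SIP. If $\sigma\le k$, it returns one with shield size $\sigma$ with probability at least $1-\delta$. It runs in time $r\,n^{O(1)}$. Steps 1–4, which fix the blocks and the shield, can be implemented with either*

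(a) *$r\binom n2$ pairwise tests, all chosen in advance, or*

(b) *$O(r(k+1)n\log n)$ adaptive set tests.*

The proofs of this and all later results in the main text are in Appendix B. By composition, Step 5 can be carried out with $k^2n^2=O(2^kn^2)$ pairwise tests. If no bound on $\sigma$ is known, one tries $k=0,1,2,\dots$ in turn.

Theorem 3.1 applies to every split, so other requirements can be imposed on the cut.

**Corollary 3.1 (Variants).** *Let $P$ be a compositional graphoid.*

(a) *Balanced blocks. Fix $2/3\le\alpha<\beta<1$ and let $k\le(1-\beta)n$. Suppose some SIP has shield size at most $k$ and both blocks smaller than $\alpha n$. Then a SIP with shield size at most $k$ and blocks of size at most $\beta n$ can be found with probability at least $2/3$ in time $2^{O(k)}n^{O(1)}$, using $O(2^kn^2)$ pairwise tests.*

(b) *Bounded order. If $(k+1)^2\le m\le n/2$, Theorem 3.2 holds with tests of order at most $m$ and $r=\lceil e(n/m)^k\ln(1/\delta)\rceil$.*

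(c) *No randomness. For $k\ge2$, Theorem 3.2 holds deterministically with $r=2^kk^{O(\log k)}\log n$.*

### 3.3 RECURSIVE LEARNING WITH SMALL SHIELDS

The recursion of Anonymous (2027) descends to the domains $A_i\cup C_0$. Its merge step searches for separating sets in the whole parent domain. Swept graphs also replace this search.

**Algorithm 2: Recursive Learning**

**Require:** node set $V$, width $w$, failure probability $\delta$
**Ensure:** the Markov equivalence class, or "stuck"

1. Start with the domain $V$. A domain with at most $w+1$ nodes is a leaf.
2. On a larger domain $U$, run Algorithm 1 with parameters $w$ and $\delta/n$. If it returns "none", return "stuck". Otherwise recurse on $A_1\cup C_0$ and $A_2\cup C_0$.
3. List the sets $U\setminus S$, where $S\subseteq C_1$ for an internal domain $U$ and $S\subseteq U$ for a leaf.
4. Keep the pairs adjacent in $H_Z$ for every listed $Z$. Record a separating set for every other pair.
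5. Mark an unshielded triple as a collider when its middle node is outside the recorded set. Return the class with this skeleton and these colliders.

**Theorem 3.3.** *Suppose $P$ has a P-map on $V$. Algorithm 2 uses $O(2^wn^3\log(n/\delta))$ pairwise tests, and its output is correct whenever it is not "stuck". If the maximum in-degree is at most $w$, it is stuck with probability at most $\delta$.*

The last statement recovers the exponential dependence on in-degree known from Mokhtarian et al. (2021). The cost and correctness statements hold for any in-degree.

## 4 LOWER BOUNDS

The test counts in Section 3.2 are close to the best possible, even for deciding whether a small shield exists.

**Theorem 4.1 (Number of tests).** *Let $n\ge2k+4$. Suppose a randomized algorithm decides whether $\sigma\le k$ with probability at least $2/3$ for every distribution with a P-map. In the worst case it makes at least*

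(a) *$2^kn/24$ tests, even if they are adaptive set tests;*

(b) *$2^kn(n-1)/96$ tests, if they are pairwise and chosen in advance;*

(c) *$\frac n{12}(n/m)^k$ tests, if they are adaptive set tests of order at most $m$, where $1\le m\le n-2$.*

Table 1: Tests needed at constant error probability, for $k\ge1$.

| Tests allowed | Upper bound | Lower bound |
|---|---|---|
| Pairwise, one round | $O(2^kn^2)$ | $\Omega(2^kn^2)$ |
| Sets, adaptive | $O(2^kn\cdot k\log n)$ | $\Omega(2^kn)$ |
| Sets, adaptive, order at most $m$, with $(k+1)^2\le m\le n/2$ | $O((n/m)^kn\cdot k\log n)$ | $\Omega((n/m)^kn)$ |

Knowing the network does not remove the exponential cost, in contrast with minimum d-separators.

**Theorem 4.2 (Hardness).** *Given a DAG and an integer $k$, deciding whether $\sigma\le k$ is NP-complete. Under the Exponential Time Hypothesis, no deterministic algorithm does so in time $2^{o(n)}$, and hence none does so in time $2^{o(k)}n^{O(1)}$.*

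Finally, composition cannot be dropped. Strictly positive distributions satisfy the other five rules, yet they can force enumeration.

**Proposition 4.1.** *Let $k\le n-2$. Deciding whether $\sigma\le k$ with probability at least $2/3$ for all strictly positive binary distributions requires at least $\binom nk/3$ set tests.*

## 5 DISCUSSION

The number $\sigma$ counts the fewest variables that must be conditioned on or marginalized before the rest factorizes. Equation (2) identifies it as a form of vertex connectivity. The cost of computing it depends only on $n$ and $\sigma$, so an optimal partition can be found even when the blocks are too dense to learn.

Our results assume exact tests, and we report no experiments. Algorithm 1 conditions on about half the variables, which is demanding for discrete data. Corollary 3.1(b) and Theorem 4.1(c) give the price of avoiding this.

Two questions remain open here. The adaptive bounds differ by a factor $O(k\log n)$. Also, Algorithm 2 minimizes each shield separately, and we do not know whether the best complete recursion tree can be approximated in fixed-parameter time.

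## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.

## A THE SEED-AND-EXPAND SEARCH

Seed-and-expand starts from a statement $x\perp y\mid C_0$ with $C_0$ inclusion-minimal. It puts $x$ and $y$ in opposite blocks and never changes $C_0$.

**Proposition A.1.** *For each $\ell\ge3$, some DAG on $4\ell+2$ nodes has $\sigma=2$, while every output of seed-and-expand has shield size at least $\ell$.*

*Proof.* Take complete DAGs $A,B,D_1,D_2$ on $\ell$ nodes each, and nodes $c_1,c_2$. Add all arrows $A\to c_i$, $c_i\to D_i$ and $B\to D_i$ for $i=1,2$. Moralization gives $A\perp B\cup D_1\cup D_2\mid\{c_1,c_2\}$.

Consider a split with shield size below $\ell$. Each of the four cliques has nodes outside the shield. Those of $B,D_1,D_2$ lie in one block. If some $c_i$ were outside the shield, all nodes outside it would be connected. So $c_1,c_2\in C$, and the other block is $A\setminus C$. The paths $A\to c_i\to D_i$ force $c_1,c_2\in C_0$. Hence $\sigma=2$.

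By moralization, deleting the non-ancestors of $\{x,y\}$ from a separating set preserves separation. A minimal separating set therefore contains only ancestors of $\{x,y\}$. For $x,y$ in opposite blocks, these include at most one of $c_1,c_2$. So no seed produces this split. □

## B SUPPORTING PROOFS

**Proof of Theorem 3.2.** Every output is a SIP by Theorem 3.1 and Lemma 2.1(a). If $\sigma\le k$, all samples miss the minimum in (2) with probability at most $(1-2^{-k})^r\le\delta$. Minimum vertex cuts take polynomial time, and (a) is immediate.

For (b), replace $H_Z$ by a sparse certificate in the manner of Cheriyan et al. (1993). Run breadth-first search $2k+1$ times. Each search builds a spanning forest of $H_Z$ with the edges of the earlier forests removed. Scanning a node adds its edges to all currently unmarked neighbors and marks them. Let $F$ be the union of the forests.

By (1), a single set test tells whether a node $u$ has a neighbor in a given set. To scan $u$, apply repeated halving to the unmarked nodes not joined to $u$ in an earlier forest. This finds all $t$ neighbors among them with $O(1+t\log n)$ tests. Each forest therefore costs $O(n\log n)$ tests.

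Let $(A_1,A_2,C)$ partition $V$, with $|C|\le k$. We claim that if $H_Z$ has an edge $xy$ between $A_1$ and $A_2$, then $F$ also has an edge between them. Suppose not. Then $xy$ is never removed, so every search has a tree containing both $x$ and $y$. Choose a block $A_i$ that does not contain its root.

The first node of $A_i$ in this tree is marked while scanning some node $c\notin A_i$. Since $F$ has no edge between the blocks, $c\in C$. When this scan begins, all neighbors of $c$ in $A_i$ in the current graph are unmarked. Thus all remaining edges from $c$ to $A_i$ enter the forest, and the pair $(c,i)$ cannot arise in a later search. This gives $2k+1\le2|C|$, a contradiction.

Hence $F$ and $H_Z$ have the same cuts of size at most $k$, with the same possible blocks. □

**Proof of Corollary 3.1.** (a) We use the following theorem of Feige & Mahdian (2006). Suppose deleting at most $k$ vertices of a graph leaves components smaller than $\alpha n$, where $\alpha\ge2/3$. For fixed $\beta>\alpha$, a randomized algorithm finds, in time $2^{O(k)}n^{O(1)}$, at most $k$ vertices whose deletion leaves components smaller than $\beta n$.

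With probability at least $0.9$, one of $O(2^k)$ random swept graphs meets the hypothesis. Run that algorithm on each, with enough repetitions to succeed with probability $0.9$. At least $n-k\ge\beta n$ vertices remain, so there are at least two components.

Assign the components in decreasing order of size, each to the currently smaller block. A block that receives several components ends at most twice as large as the other, and so has size at most $2n/3$. A block with one component is smaller than $\beta n$. Apply (1) and Lemma 2.1(a).

(b) Draw $Z$ uniformly among sets of size $m$. Since $n-m\ge m$, any split with $|C|\le k$ satisfies
$$\Pr[Z\cap C=C_0]\ge\left(\frac{m-k}{n}\right)^k\ge\left(\frac mn\right)^k\left(1-\frac1{k+1}\right)^k\ge\frac1e\left(\frac mn\right)^k.$$
The tests in Step 5 have order at most $k\le m$.

(c) Naor et al. (1995) construct $2^kk^{O(\log k)}\log n$ subsets of $V$ whose intersections with any $k$-set include all its subsets. The time is polynomial in $n$ per subset. Use these in Step 1. □

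**Proof of Theorem 3.3.** *Cost.* A domain of size $u$ has at most $\max(1,u-w)$ leaves below it. Indeed, an internal domain has $u\ge w+2$, and its children have sizes $u_1,u_2\le u-1$ with $u_1+u_2\le u+w$. If both exceed $w$, induction gives at most $u_1+u_2-2w\le u-w$ leaves. Otherwise it gives at most $1+(u-1-w)$.

The same count applies to an unfinished tree. There are therefore at most $n$ calls to Algorithm 1 and $O(2^wn)$ listed sets, which gives the test bound.

*Correctness.* Fix a node $v$. Suppose an internal domain $U$ contains its family and $v\notin C_1$. By Lemma 2.1(b), the family avoids $C_1$. It is a clique of $M(U\setminus C_1)$, so it cannot meet both blocks. It therefore lies in a child of $U$.

Descending from $V$, we reach a domain $U$ containing the family such that either $U$ is a leaf or $v\in C_1$. Let $S$ be the set of descendants of $v$ in $U$. In the second case, $S\subseteq C_1$ by Lemma 2.1(b). Thus $Z=U\setminus S$ is listed in both cases.

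This $Z$ contains all parents of $v$ and no descendant of $v$. By the local Markov property, decomposition and weak union, $v\perp x\mid Z\setminus\{x\}$ for every non-descendant $x$ that is not a parent. In any non-adjacent pair, one node is a non-descendant of the other, so the pair is removed. Adjacent pairs are never removed.

The middle node of an unshielded triple lies in no separating set of its endpoints if it is a collider, and in all of them otherwise. So Step 5 is correct. The skeleton and unshielded colliders determine the equivalence class.

*Bounded in-degree.* Fix a topological order. For $v\in U$, let $U_v$ consist of the nodes of $U$ up to and including $v$. Let $N_U(v)$ consist of the nodes of $U_v\setminus\{v\}$ joined to $v$ in $M(U_v)$ by a path with no interior node in $U$. We claim that $|N_U(v)|\le w$ in every domain. For $U=V$, this set is the parent set of $v$.

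Consider a child $U'=A_1\cup C_0$ of $U$ and a node $v\in U'$. The graph $M(U'_v)$ is a subgraph of both $M(U_v)$ and $M(U\setminus C_1)$, and it avoids $C_1$ by Lemma 2.1(b). If no path defining $N_{U'}(v)$ meets $A_2$, then $N_{U'}(v)\subseteq N_U(v)$.

Suppose instead that one such path meets $A_2$. Then no such path ends in $A_1$. Otherwise, delete $v$ from the two paths, which may coincide. The neighbors of $v$ in $M(U'_v)$ are its parents, which are pairwise adjacent. We would obtain a walk from $A_2$ to $A_1$ in $M(U\setminus C_1)$ avoiding $C_0$, a contradiction. Hence $N_{U'}(v)\subseteq C_0$, and the claim follows.

If $v$ is the last node of $U$, then $N_U(v)$ separates $v$ from the rest of $U$ in $M(U)$. When $|U|\ge w+2$, this is a split with shield size at most $w$. Each of the at most $n$ calls therefore fails with probability at most $\delta/n$. □

**Proof of Theorem 4.1.** We hide a conditioning set in a clique, as in Zhang et al. (2024), and relabel at random, as in Korhonen et al. (2024). Every DAG is a P-map of some Gaussian distribution (Spirtes et al., 2000), so it suffices to construct DAGs.

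Let $F$ be a DAG on $n-k$ nodes. Add a set $S$ of $\lceil k/2\rceil$ nodes before $F$ in a topological order, and a set $T$ of $\lfloor k/2\rfloor$ nodes after it. Join each added node to every other node, following that order. Call the result $F^+$.

In $F^+$, a statement $x\perp y\mid W$ holds exactly when
$$x,y\in F,\qquad S\subseteq W,\qquad T\cap W=\emptyset,\qquad x\perp y\mid W\setminus S\ \text{ in }F.\tag{3}$$
These conditions are necessary because of the paths $x\leftarrow s\to y$ and $x\to t\leftarrow y$, and because active paths in $F$ stay active. They are sufficient by moralization. Every shield contains $S\cup T$, so $\sigma\le k$ in $F^+$ if and only if $F$ is disconnected.

Label the nodes uniformly at random. Fix a set $W$ of labels, and condition on the labels of at most two nodes of $F$. Reveal the other labels in pairs. If $t\ge2$ labels remain, $z$ of them in $W$, then the first of a pair lies in $W$ and the second outside it with probability
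$$\frac{z(t-z)}{t(t-1)}\le\frac14\left(1+\frac1{t-1}\right)\le\frac12.\tag{4}$$
Apply this to $\lfloor k/2\rfloor$ disjoint pairs from $S\times T$. Throughout, $t\ge k+4$, so
$$\Pr[S\subseteq W,\ T\cap W=\emptyset]\le4^{-\lfloor k/2\rfloor}\sqrt e\le4\cdot2^{-k}.\tag{5}$$

In each part we compare a connected $F_0$ with a disconnected $F_1$. With the same labels and coins, the runs on $F_0^+$ and $F_1^+$ must differ with probability at least $1/3$. Let $q$ bound the number of tests.

(a) Let $F_0$ be complete, and obtain $F_1$ by isolating a node $x$. Every test on $F_0^+$ reports dependence, so fixing the coins fixes the sequence of tests on $F_0^+$. A test $A\perp B\mid W$ can hold in $F_1^+$ only if $A$ or $B$ equals $\{x\}$, which has probability at most $2/n$. By (3) and (5), it holds with probability at most $8\cdot2^{-k}/n$. A union bound gives $q\ge2^kn/24$.

(b) Let $F_0$ be the alternating path $v_1\to v_2\leftarrow v_3\to\cdots$, and obtain $F_1$ by deleting its first edge. A pairwise test distinguishes the two only if its endpoints are $v_1$ and some $v_j$, the event in (5) holds, and the path from $v_1$ to $v_j$ is active in $F_0$.

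The interior nodes of that path must then lie alternately inside and outside $W$. By (4) and (5), a fixed test distinguishes the graphs with probability at most
$$\frac2{n(n-1)}\cdot4\cdot2^{-k}\sum_{j\ge2}2^{-\lfloor(j-2)/2\rfloor}=\frac{32\cdot2^{-k}}{n(n-1)}.$$
The tests are chosen independently of the labels, so $q\ge2^kn(n-1)/96$.

(c) Repeat (a) with $|S|=k$ and $T=\emptyset$. A test of order at most $m$ holds with probability at most
$$\frac2n\left(\frac m{n-1}\right)^k\le\frac4n\left(\frac mn\right)^k,$$
since $(1-1/n)^k\ge1/2$. Hence $q\ge\frac n{12}(n/m)^k$. □

**Proof of Theorem 4.2.** A split is checkable in polynomial time, so the problem is in NP. We reduce from Vertex Cover. Let $\Gamma$ have $N$ vertices, edge set $E$ and cover number $\tau$. Orient its edges arbitrarily, and let $o_i$ be the out-degree of vertex $i$.

Take complete DAGs $L$ and $R$ on $4|E|+N+1$ nodes each. For each vertex $i$, add a set $T_i$ of $1+o_i$ nodes and all arrows $L\to T_i$. For each edge $e=(i,j)$, add two-node sets $X_e,Y_e$, nodes $c_e,d_e$, and all arrows
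$$L\to X_e\to Y_e\to R,\qquad R\cup X_e\to c_e\to T_i,\qquad L\cup Y_e\to d_e\to T_j.$$
The order $L,X,Y,R,c,d,T$ shows that this graph is acyclic. Call the nodes of $L,X_e,T_i$ and the nodes $d_e$ *left*, and all others *right*. We show that $\sigma=4|E|+\tau$.

*Upper bound.* Let $K$ be a vertex cover. Put $T_i$ in $C_1$ for each $i\in K$. For each edge $e=(i,j)$:

- if $i\in K$, put $Y_e$ in $C_0$ and $c_e$ in $C_1$;
- otherwise, put $X_e\cup\{c_e\}$ in $C_0$ and $d_e$ in $C_1$.

Since $K$ is a cover, $C_1$ is closed under descendants. Outside $C_1$, four kinds of node can have a family containing both left and right nodes:

- For a node of $Y_e$, either $X_e$ or $Y_e$ lies in $C_0$.
- For $c_e\notin C_1$, its left parents $X_e$ lie in $C_0$.
- For $d_e\notin C_1$, its right parents $Y_e$ lie in $C_0$.
- For a node of $T_i$ with $i\notin K$, its right parents $c_e$ lie in $C_0$.

So $C_0$ separates the remaining left and right nodes in $M(V\setminus C_1)$. This split has shield size
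$$\sum_{i\in K}(1+o_i)+3|E|+\sum_{i\notin K}o_i=4|E|+|K|.$$

*Lower bound.* Take a SIP with minimum shield $C$. By the upper bound, $L\setminus C$ and $R\setminus C$ are nonempty. Every left node is adjacent to all other nodes of $L$, and similarly on the right. So the blocks are exactly the left nodes and the right nodes outside $C$. A node with parents in both blocks lies in $C_1$ by moralization, and so do its children by Lemma 2.1(b).

Put $K=\{i:T_i\subseteq C\}$. We claim that, for each edge $e=(i,j)$,
$$|C\cap(X_e\cup Y_e\cup\{c_e,d_e\})|\ge3+\mathbf 1[i\notin K]+\mathbf 1[i,j\notin K].\tag{6}$$

If $X_e\not\subseteq C$, adjacency forces $Y_e\subseteq C$. Also, $c_e$ has parents in both blocks, so $c_e\in C$ and $i\in K$. This gives (6).

Now suppose $X_e\subseteq C$, which contributes two nodes. If $i\notin K$, then $c_e$ is adjacent to the left block, so $c_e\in C$. Moreover, either $Y_e\subseteq C$, or $d_e$ has parents in both blocks, in which case $d_e\in C$ and $j\in K$. Thus $Y_e\cup\{d_e\}$ contributes at least $1+\mathbf 1[j\notin K]$, and (6) follows.

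Let $u$ be the number of edges not covered by $K$. Summing (6) and adding the sets $T_i$ for $i\in K$ gives
$$|C|\ge4|E|+|K|+u\ge4|E|+\tau.$$

The DAG has $O(N+|E|)$ nodes. Under the Exponential Time Hypothesis, Vertex Cover cannot be solved in time $2^{o(N+|E|)}$ (Impagliazzo et al., 2001). This proves both claims. □

**Proof of Proposition 4.1.** On $\{-1,1\}^V$, define
$$P(x)=2^{-n}\Big(1+\sum_{|U|\ge n-k}\theta_U\prod_{v\in U}x_v\Big),$$
where the $\theta_U$ are algebraically independent over $\mathbb Q$ and $\sum_U|\theta_U|<1$. For $|T|=n-k$, obtain $P_T$ by setting $\theta_T=0$. All these distributions are strictly positive.

Consider a statement $A\perp B\mid W$, and put $U=A\cup B\cup W$. If $|U|<n-k$, the marginal on $U$ is uniform in all these distributions, so the statement holds.

Otherwise, view the statement as a system of polynomial equations in $\theta$ with rational coefficients. It fails when $\theta_U$ is the only nonzero coefficient. So one of these polynomials is nonzero, and it stays nonzero after setting $\theta_T=0$ for any $T\ne U$. By algebraic independence, the statement fails in $P$ and in every such $P_T$.

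Thus $\sigma>k$ for $P$. The marginal of $P_T$ on $T$ is uniform, so $\sigma\le k$ for $P_T$. A test can distinguish $P$ from $P_T$ only if $U=T$. For uniformly random $T$, an algorithm making $q$ tests therefore runs differently on the two with probability at most $q/\binom nk$. This probability must be at least $1/3$. □
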